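# On Filter–SQP Convergence without a Constraint Qualification or Global Subproblem Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter–SQP convergence theorem of Fletcher, Leyffer and Toint relies on the Mangasarian–Fromovitz constraint qualification and on global solutions of nonconvex quadratic programs. We show that their algorithm can fail without either, and we describe a modified algorithm that needs neither. Any stationary point of its subproblem may be used as the step.

We assume locally Lipschitz gradients, and Hessian approximations that are locally bounded while the filter is unchanged. Unless restoration stalls away from feasibility or the objective values are unbounded below, every accumulation point of the iterates entered in the filter is feasible and satisfies a strong sequential optimality condition. Such a point is a Kuhn–Tucker point under a local error bound, cone continuity or quasinormality, and also for some constraints with none of these properties. We also show that, with one extra rejection test, the original theorem holds for arbitrary stationary points of the original subproblem.

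**Keywords** nonlinear programming, filter, SQP, constraint qualification, sequential optimality condition.

**AMS subject classifications:** 65K05, 49M37, 90C30, 90C55

## 1 Introduction

Filter methods for nonlinear programming (NLP) were introduced by Fletcher and Leyffer [11]. Fletcher, Leyffer and Toint [12] proved that their sequential quadratic programming (SQP) version has one of three outcomes. Either the restoration phase fails, or a Kuhn–Tucker (KT) point is found, or some feasible accumulation point is a KT point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ). They single out three limitations of this result: MFCQ, a uniform bound on the Hessian matrices, and the need to solve each quadratic programming (QP) subproblem globally. They also note that restoration can fail while converging to a feasible point.

This paper proves a theorem, for a modified algorithm, in which no constraint qualification is assumed and the QP solver may return any stationary point. The Hessian matrices may grow without restriction as the infeasibility tolerance is reduced, and restoration cannot fail while approaching a feasible point. The problem functions need only have locally Lipschitz gradients.

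The conclusion applies to every accumulation point of the iterates entered in the filter. At such a point there are approximate multipliers that are asymptotically complementary and that follow the constraint violations in sign and in order of size. This implies the KT conditions under cone continuity, the weakest qualification that we know to have been used for a filter method [18]. It also implies them under the qualifications used for augmented Lagrangian methods in [3, 6], and for some constraints to which none of these results applies.

The algorithm keeps the inner loop of [12], its two types of iteration and its freedom in the choice of restoration method. The linearized constraints are slightly relaxed, infeasibility is measured with a positive floor, the filter envelope is tilted, and a different test decides the type of an iteration.

Some change is unavoidable. Section 4 shows that the algorithm of [12] can converge to a non-stationary interior point of the feasible set, and that it can cycle when given local QP minimizers. We also prove there that the second defect alone is cured by one inexpensive test. Related work is discussed in Section 5.

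## 2 A Relaxed Filter–SQP Algorithm

The problem is

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I,$$

with $m\ge1$ constraints and feasible set $\Omega$. We write $g=\nabla f$ and $a_i=\nabla c_i$, and $A$ is the matrix with columns $a_i$. A norm without a subscript is the $l_\infty$ norm.

The violation vector $v(x)$ has components $c_i(x)$ for $i\in\mathcal E$ and $\max\{0,c_i(x)\}$ for $i\in\mathcal I$. We set $h(x)=\|v(x)\|_1$. At a given $x$, we let $\ell(d)$ be the same measure with $c$ replaced by $c+A^Td$. Thus $\ell$ is convex and $\ell(0)=h$. Sections 2 and 3 remain valid if $h$ and $\ell$ are defined with the $l_2$ norm, and we call this the *Euclidean variant*.

Each iterate $x$ carries a *floor* $\zeta>0$, and its infeasibility is recorded as $\eta=\max\{h(x),\zeta\}$. With $L(\eta)=\log(1+1/\eta)$, we define

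$$w(\eta)=\eta L(\eta),\qquad \varepsilon(\eta)=\frac{w(\eta)}{\sqrt{1+L(\eta)}},\qquad \Phi(\eta)=-\log L(\eta). \tag{2.1}$$

These functions are continuous, and $0<\varepsilon<w<1$. The function $\Phi$ increases from $-\infty$ to $+\infty$. Also

$$w\to0,\qquad \eta/w\to0,\qquad \varepsilon/w\to0\qquad\text{as }\eta\to0. \tag{2.2}$$

Since $w$ is increasing and $\Phi'=1/((1+\eta)w)$, we have

$$\Phi(\eta')-\Phi(\eta)\le(\eta'-\eta)/w(\eta)\qquad\text{for }\eta'\ge\eta. \tag{2.3}$$

The parameters of the algorithm are $\beta,\gamma,\sigma\in(0,1)$, $u>0$ and $0<\rho^\circ\le\rho^{\max}$. Given a trust region radius $\rho$, we choose any $p$ with $\|p\|\le\rho\varepsilon$ and $\ell(p)\le h$. The natural choice minimizes $\ell$ on this box, as in Burke and Han [7]. We then set

$$t=\ell(p)+\rho\xi,\qquad \xi=\tfrac12\sigma\gamma^2\varepsilon w. \tag{2.4}$$

For a symmetric matrix $B$, the subproblem is

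$$\min_d\ q(d)=g^Td+\tfrac12d^TBd\quad\text{subject to}\quad \ell(d)\le t,\quad\|d\|\le\rho. \tag{2.5}$$

It is always compatible, and in the $l_1$ case it becomes a QP when elastic variables are added. The step may be any feasible point $d$ of (2.5) such that

$$(g+Bd)^T(d'-d)\ge-\rho\varepsilon\qquad\text{for all feasible }d'. \tag{2.6}$$

Every stationary point qualifies, whether or not it is a local minimizer. The predicted and actual reductions are $\Delta q=-q(d)$ and $\Delta f=f(x)-f(x+d)$.

The filter is a list of pairs $(\eta^{(j)},f^{(j)})$. A pair $(\eta,f)$ is *acceptable* if, for every entry,

$$\Phi(\eta)+\gamma f\le\Phi(\beta\eta^{(j)})+\gamma f^{(j)}\qquad\text{or}\qquad f+\gamma\eta\le f^{(j)}. \tag{2.7}$$

The second inequality is the slanting test of Chin and Fletcher [8]. The first reduces to the usual $\eta\le\beta\eta^{(j)}$ when $f=f^{(j)}$, but it gives a little more room in $\eta$ as $f$ falls. Both right hand sides are nondecreasing in $\eta^{(j)}$ and $f^{(j)}$, so dominated entries can be deleted without changing the acceptable set. The tilted envelope still forces feasibility.

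**Lemma 1** *Suppose that infinitely many pairs $(\eta^{(k)},f^{(k)})$ are entered in the filter, that each is acceptable when entered, and that the values $f^{(k)}$ are bounded below. Then $\eta^{(k)}\to0$ on these pairs.*

**Proof** Suppose that infinitely many of the pairs have $\eta^{(k)}\ge\bar\eta>0$. For these, $\Phi(\eta^{(k)})$ and $f^{(k)}$ are bounded below, so acceptability to the first entry bounds $\eta^{(k)}$ and $f^{(k)}$ above. Hence a subsequence converges to some $(\eta^\infty,f^\infty)$ with $\eta^\infty>0$. Applying (2.7) to consecutive members and taking limits gives $\Phi(\eta^\infty)\le\Phi(\beta\eta^\infty)$ or $\gamma\eta^\infty\le0$. Both are false. *q.e.d.*

We can now state the algorithm. Unmarked quantities refer to the current iterate $x^{(k)}$ and floor $\zeta^{(k)}$.

**Algorithm R.** Start with an empty filter and with $x^{(0)}$, $\zeta^{(0)}>0$ such that $\eta^{(0)}\le u$.

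1. If $\eta>u$, go to Step 5. Otherwise choose $B=B^{(k)}$ and $\rho\in[\rho^\circ,\rho^{\max}]$.
2. Compute $p$, $t$ and a step $d$ satisfying (2.6).
3. (*f–type iteration.*) Suppose that $\Delta q>\gamma\rho\varepsilon$, that $\Delta f\ge\sigma\Delta q$, and that $(\max\{h(x+d),\zeta\},f(x+d))$ is acceptable. Then set $x^{(k+1)}=x+d$, $\zeta^{(k+1)}=\zeta$ and $\rho^{(k)}=\rho$, increase $k$, and go to Step 1.
4. If
$$\Delta q\le\gamma\rho\varepsilon\qquad\text{and}\qquad\|Bd\|_1\max\{\|d\|,\rho\sqrt\varepsilon\}\le\rho\varepsilon, \tag{2.8}$$
go to Step 5. Otherwise halve $\rho$ and go to Step 2.
5. (*h–type iteration.*) Enter $(\eta,f)$ in the filter. Generate trial points $z$ by any method, until some $\zeta'>0$ makes $(\max\{h(z),\zeta'\},f(z))$ acceptable with $\max\{h(z),\zeta'\}\le u$. Set $x^{(k+1)}=z$ and $\zeta^{(k+1)}=\zeta'$, increase $k$, and go to Step 1.

Steps 2–4 form the inner loop. The search in Step 5 is the restoration phase, and its natural first trial point is $x+d$. It is not required to stay near $x$ or to make any linearization compatible. By construction, the current pair is acceptable at the start of every iteration.

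## 3 A Global Convergence Proof

The analysis of Algorithm R uses the following hypotheses.

**Standard Assumptions**

1. The functions $f$ and $c_i$ have locally Lipschitz gradients on $\mathbb R^n$.
2. $\|B^{(k)}\|_2\le b(x^{(k)},\zeta^{(k)})$, where for each fixed $\zeta>0$ the function $b(\cdot,\zeta)$ is bounded on bounded sets.

Nothing is assumed about the growth of $b$ as $\zeta\to0$. For $C^2$ data, $B^{(k)}$ may therefore be a Lagrangian Hessian whose multiplier estimates are truncated at any level that depends on $\zeta^{(k)}$.

By the first assumption, for each bounded set $X$ there is an $M$ such that, for $x\in X$ and $\|d\|\le\rho^{\max}$,

$$\begin{gathered}\|g\|_1\le M,\qquad h(x+d)\le h(x)+M\|d\|,\\ |f(x+d)-f(x)-g^Td|\le M\|d\|^2,\qquad \|c(x+d)-c(x)-A^Td\|_1\le M\|d\|^2.\end{gathered} \tag{3.1}$$

In particular $|h(x+d)-\ell(d)|\le M\|d\|^2$.

We call $x^*\in\Omega$ **AC–stationary** (aligned and complementary) if there are points $y^{(j)}\to x^*$, vectors $\lambda^{(j)}\in\mathbb R^m$ and odd nondecreasing functions $\chi_j:\mathbb R\to\mathbb R$ such that

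$$g(y^{(j)})+A(y^{(j)})\lambda^{(j)}\to0, \tag{3.2}$$

$$\|\lambda^{(j)}\|\,h(y^{(j)})\to0, \tag{3.3}$$

$$\lambda_i^{(j)}=\chi_j\big(v_i(y^{(j)})\big)\qquad\text{for all }i. \tag{3.4}$$

Every local minimizer $x^*$ of $P$ is AC–stationary, by the classical penalty argument. Let $y^{(j)}$ minimize $f(x)+\|x-x^*\|_2^2+j\|v(x)\|_2^2$ on a small closed ball about $x^*$. Then $y^{(j)}\to x^*$ and $j\|v(y^{(j)})\|_2^2\to0$, and we may take $\lambda^{(j)}=2jv(y^{(j)})$.

For comparison we recall the *positive complementary approximate KKT* (PCAKKT) condition of [6], which strengthens the conditions of [1, 5]. It requires (3.2) with $\lambda_i^{(j)}\ge0$ for $i\in\mathcal I$, and $\sum_i|\lambda_i^{(j)}c_i(y^{(j)})|\to0$. It also requires $\lambda_i^{(j)}c_i(y^{(j)})>0$ whenever $|\lambda_i^{(j)}|/\max\{1,\|\lambda^{(j)}\|\}$ has a positive limit. A PCAKKT point is a KT point under cone continuity [4] or quasinormality [1].

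**Lemma 2** *Let the first standard assumption hold, and let $x^*$ be AC–stationary.*

*(i) The point $x^*$ satisfies PCAKKT.*

*(ii) If $\operatorname{dist}(y,\Omega)\le\kappa h(y)$ for some $\kappa$ and all $y$ near $x^*$, then $x^*$ is a KT point.*

*(iii) If the equality constraints are affine and the inequality constraint functions are quasiconvex, then $g(x^*)^T(z-x^*)\ge0$ for all $z\in\Omega$. Hence $x^*$ is a KT point under Guignard's qualification, and it solves $P$ if $f$ is convex.*

**Proof** We drop the index $j$. By (3.4), $\lambda_i\ge0$ for $i\in\mathcal I$, and $\lambda_i\ne0$ implies $\lambda_ic_i(y)=\lambda_iv_i(y)>0$. Together with (3.3) this gives (i).

For (ii), a largest component of $v$ in modulus carries a largest multiplier in modulus, so

$$\lambda^Tc(y)\ge\|\lambda\|\,\|v(y)\|\ge\|\lambda\|h(y)/m.$$

If $h(y)=0$ then $\lambda=0$. Otherwise take $z\in\Omega$ with $\|z-y\|\le\kappa h(y)$. By (3.1),

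$$0\ge\lambda^Tc(z)\ge\|\lambda\|h(y)/m-\kappa h(y)\|A(y)\lambda\|_1-M\|\lambda\|\kappa^2h(y)^2.$$

Thus $\|\lambda\|\,(1/m-M\kappa^2h(y))\le\kappa\|A(y)\lambda\|_1$. The right side is bounded by (3.2), and $h(y)\to0$, so the multipliers are bounded. Any accumulation point of them vanishes on the constraints inactive at $x^*$, and is therefore a KT multiplier.

For (iii), let $z\in\Omega$. If $i\in\mathcal I$ and $\lambda_i>0$, then $c_i(z)<c_i(y)$, and quasiconvexity gives $a_i(y)^T(z-y)\le0$. If $i\in\mathcal E$, then $\lambda_ia_i^T(z-y)=-\lambda_ic_i(y)\le0$. Hence $(A(y)\lambda)^T(z-y)\le0$, and (3.2) gives the result. *q.e.d.*

We turn to the algorithm. The tilt in (2.7) ensures that the filter never blocks a short step that predicts enough reduction in $f$.

**Lemma 3** *Let the standard assumptions hold, let $X$ be bounded and let $\zeta>0$. There is a $\bar\rho>0$ such that, on any iteration with $x^{(k)}\in X$, $\zeta^{(k)}=\zeta$ and $\eta^{(k)}\le u$, the inner loop ends as soon as $\rho\le\bar\rho$.*

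**Proof** Enlarge $M$ so that $\|Bd\|_1\le M\|d\|$ on these iterations. Since $\eta\in[\zeta,u]$, the numbers $\varepsilon$ and $\xi$ are bounded away from zero. We may therefore choose $\bar\rho$ so that

$$2M\bar\rho\le(1-\sigma)\gamma\varepsilon\qquad\text{and}\qquad M\bar\rho\le\xi.$$

Let $\rho\le\bar\rho$. Then $\|Bd\|_1\le\varepsilon$, so the second inequality in (2.8) holds. If $\Delta q\le\gamma\rho\varepsilon$, the loop ends in Step 4.

Suppose instead that $\Delta q>\gamma\rho\varepsilon$. Then

$$\Delta f\ge\Delta q-2M\rho^2\ge\sigma\Delta q>\sigma\gamma\rho\varepsilon.$$

Also $h(x+d)\le t+M\rho^2\le\eta+2\rho\xi$. Hence $\eta'=\max\{h(x+d),\zeta\}$ satisfies

$$\eta'-\eta\le2\rho\xi=\sigma\gamma^2\rho\varepsilon w\le\gamma w\,\Delta f.$$

By (2.3) and the monotonicity of $\Phi$, we have $\Phi(\eta')-\Phi(\eta)\le\gamma\Delta f$. Since $\gamma^2w<1$, we also have $\gamma(\eta'-\eta)\le\Delta f$. Thus neither left hand side in (2.7) is increased by the step. The current pair is acceptable, so the new pair is too, and the loop ends in Step 3. *q.e.d.*

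**Lemma 4** *Let the standard assumptions hold. If $\{f^{(k)}\}$ is bounded below, every run of consecutive f–type iterations is finite.*

**Proof** In an infinite run the floor has a fixed value $\zeta$, and $\eta^{(k)}\in[\zeta,u]$. Hence $\varepsilon\ge\bar\varepsilon$ for some $\bar\varepsilon>0$, and $\Delta f^{(k)}\ge\sigma\gamma\bar\varepsilon\rho^{(k)}$. It follows that $\sum\rho^{(k)}<\infty$, so the iterates lie in a bounded set. Lemma 3 then gives $\rho^{(k)}\ge\min\{\rho^\circ,\bar\rho/2\}$, which is a contradiction. *q.e.d.*

The next lemma is the central estimate. The slack $\rho\xi$ in (2.4) bounds the multipliers, and this takes the place of a constraint qualification. The bounds are independent of $B$ and of how small $\rho$ has become.

**Lemma 5** *Let the first standard assumption hold and let $X$ be bounded. There is a constant $C$ with the following property. Suppose that (2.8) holds on an iteration with $x\in X$ and $\varepsilon\le w/4$. Then there are a point $y$, an odd nondecreasing function $\chi$ and multipliers $\lambda_i=\chi(v_i(y))$ such that $\|y-x\|\le\rho^{\max}w$ and*

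$$\|g(y)+A(y)\lambda\|_2\le C\sqrt{\varepsilon/w},\qquad\|\lambda\|h(y)\le C\big(\eta/w+\sqrt{\varepsilon/w}\big). \tag{3.5}$$

*In the Euclidean variant $\chi$ is linear.*

**Proof** Let $d'$ satisfy $\ell(d')\le t$ and $\|d'\|\le\rho\sqrt\varepsilon$. It is feasible in (2.5). Since $(g+Bd)^Td=-\Delta q+\frac12d^TBd$, conditions (2.6) and (2.8) give

$$g^Td'\ge-\Delta q+\tfrac12d^TBd-(Bd)^Td'-\rho\varepsilon\ge-4\rho\varepsilon.$$

The point $p$ lies in the box $\|d'\|\le\rho\sqrt\varepsilon$ and has $\ell(p)<t$. By Lagrangian duality for convex programs with a Slater point, there is a $\nu\ge0$ such that

$$g^Td'+\nu(\ell(d')-t)\ge-4\rho\varepsilon\qquad\text{whenever }\|d'\|\le\rho\sqrt\varepsilon. \tag{3.6}$$

Taking $d'=p$ gives $\nu\rho\xi\le(4+M)\rho\varepsilon$. Therefore

$$\nu\le C_1/w,\qquad C_1=2(4+M)/(\sigma\gamma^2). \tag{3.7}$$

Next we show that $x+p$ nearly minimizes $\psi=f+\nu h$ on a box of radius $s=\rho\sqrt{\varepsilon w}$. We have $\|p\|\le\rho\varepsilon\le s/2$ and $s\le\rho\sqrt\varepsilon$. By (3.7),

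$$(1+\nu)Ms^2\le C_2\rho\varepsilon,\qquad C_2=(1+C_1)M\rho^{\max}.$$

For $\|d'\|\le s$, it follows from (3.1) and (3.6) that

$$\psi(x+d')\ge f(x)+\nu t-(4+C_2)\rho\varepsilon.$$

Since $\ell(p)\le t$, we also have

$$\psi(x+p)\le f(x)+\nu t+(M+C_2)\rho\varepsilon.$$

We now smooth $h$. Choose $\delta>0$ with $\nu m\delta\le\rho\varepsilon$. Put $h_\delta=\sum_i(v_i^2+\delta^2)^{1/2}$, or $h_\delta=(\|v\|_2^2+\delta^2)^{1/2}$ in the Euclidean variant. This function is continuously differentiable, and $0\le h_\delta-h\le m\delta$. Hence $\psi_\delta=f+\nu h_\delta$ satisfies

$$\psi_\delta(x+p)-\psi_\delta(x+d')\le C_3\rho\varepsilon\qquad\text{for }\|d'\|\le s, \tag{3.8}$$

where $C_3=5+M+2C_2$.

In the manner of Ekeland's principle [9], let $\hat d$ minimize

$$\psi_\delta(x+d')+\frac{8C_3\rho\varepsilon}{s^2}\|d'-p\|_2^2$$

over $\|d'\|\le s$. Comparing with $d'=p$ and using (3.8) gives $\|\hat d-p\|_2\le s/\sqrt8<s/2$. Thus $\hat d$ is interior to the box. At $y=x+\hat d$ we obtain

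$$\|\nabla\psi_\delta(y)\|_2=\frac{16C_3\rho\varepsilon}{s^2}\|\hat d-p\|_2\le\frac{8C_3\rho\varepsilon}{s}=8C_3\sqrt{\varepsilon/w}.$$

Now $\nabla\psi_\delta(y)=g(y)+A(y)\lambda$ with $\lambda_i=\chi(v_i(y))$. Here $\chi(r)=\nu r/(r^2+\delta^2)^{1/2}$, or $\chi(r)=\nu r/h_\delta(y)$ in the Euclidean variant. This proves the first bound in (3.5).

Finally, $\|y-x\|\le s\le\rho^{\max}w$, $\|\lambda\|\le\nu$ and $h(y)\le\eta+Ms$. By (3.7),

$$\|\lambda\|h(y)\le C_1\big(\eta/w+M\rho^{\max}\sqrt{\varepsilon/w}\big),$$

which is the second bound. *q.e.d.*

The main result follows.

**Theorem 1** *Under the standard assumptions, Algorithm R has one of the following outcomes.*

- (𝔸) *A restoration phase does not terminate, and its trial points have no feasible accumulation point.*
- (𝔹) *The values $f^{(k)}$ are not bounded below.*
- (ℂ) *There are infinitely many h–type iterations, and $h^{(k)}\to0$ on them. Every accumulation point $x^*$ of the corresponding iterates is feasible and AC–stationary.*

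*In case* (ℂ), *$x^*$ satisfies PCAKKT. It is a KT point if cone continuity, quasinormality or a local error bound holds at $x^*$, and in particular if MFCQ holds there. If the iterates are bounded, then* (𝔹) *does not occur and in case* (ℂ) *such a point $x^*$ exists. The iterates are bounded whenever $\{x:h(x)\le u\}$ is bounded.*

**Proof** Every inner loop is finite by Lemma 3.

Consider a restoration phase whose trial points have a feasible accumulation point. Along a subsequence, $h(z)\to0$ and $f(z)$ is bounded. The filter is finite and $\Phi(\eta)\to-\infty$ as $\eta\to0$. So for some trial point and a small $\zeta'$, the first inequality in (2.7) holds for every entry and $\max\{h(z),\zeta'\}\le u$. The phase therefore terminates. Hence any phase that does not terminate is as described in (𝔸).

Now suppose that neither (𝔸) nor (𝔹) occurs. By Lemma 4 there are infinitely many h–type iterations, and by Lemma 1 we have $\eta^{(k)}\to0$ on them. Let $x^{(k)}\to x^*$ along a subsequence of these iterations. Then $h(x^*)=0$.

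For large $k$ in the subsequence we have $\eta^{(k)}\le u$, so Step 5 was reached through (2.8). Also $\varepsilon\le w/4$, by (2.2). Lemma 5 supplies points $y^{(k)}$ and multipliers $\lambda^{(k)}$ satisfying (3.4) and (3.5). By (2.2), $y^{(k)}\to x^*$, and (3.2) and (3.3) hold. This proves (ℂ).

The statements about PCAKKT and KT points follow from Lemma 2, since MFCQ implies a local error bound [16]. For the last statement, every iterate either has $h\le u$ or lies within $\rho^{\max}$ of an iterate that does. *q.e.d.*

If restoration uses a method whose accumulation points are stationary for $h$, then any accumulation point in case (𝔸) is an infeasible stationary point of $h$.

The theorem also covers the pathological problem of [12], which is to minimize $(x_2-1)^2$ subject to $x_1^2=x_1^3=0$. Restoration by repeated halving of $x_1$ always terminates. The only AC–stationary point is the solution $(0,1)$, because the constraint gradients have no second component.

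## 4 The Unrelaxed Algorithm

We recall the algorithm of [12]. Its subproblem $QP_0(x,\rho)$ is (2.5) with $t=0$. Its filter holds pairs $(h,f)$, starts with the entry $(u,-\infty)$, and uses the test

$$h\le\beta h^{(j)}\qquad\text{or}\qquad f+\gamma h\le f^{(j)}.$$

Starting from some $\rho\ge\rho^\circ$, the radius is halved until $QP_0$ is incompatible or its global solution $d$ is accepted. Acceptance means that $x+d$ passes the test against the filter and the current pair, and that $\Delta f\ge\sigma\Delta q$ if $\Delta q>0$.

If $QP_0$ is incompatible, or the accepted step has $\Delta q\le0$, the iteration is of h–type and the current pair is entered in the filter. After incompatibility, restoration must find an acceptable point at which $QP_0$ is compatible for some $\rho\ge\rho^\circ$. The assumptions of [12] are that the sampled points lie in a compact set, that the data are $C^2$, and that the matrices $B^{(k)}$ are uniformly bounded.

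The first example shows that MFCQ cannot be replaced by an error bound for this algorithm.

**Example 1.** Minimize $x$ subject to $-x^2\le0$ and $-1\le x\le1$, starting from $x=1$ with $B^{(k)}=0$. Here $h(x)=\operatorname{dist}(x,\Omega)$.

For $x>0$ the first linearized constraint is $d\ge-x/2$. The step $d=-\min\{\rho,x/2\}$ keeps $h=0$ and has $\Delta f=\Delta q$, so it is accepted. The iterates converge to $0$, an interior point of $\Omega$ with $f'=1$. By contrast, in case (ℂ) of Theorem 1 the iterates entered in the filter converge to $-1$, the only KT point.

The second example shows that global QP solutions cannot be replaced by strict local minimizers.

**Example 2.** Minimize $x_1$ subject to $x_2+x_2^2=0$ and $-3\le x_1\le3$. Start from $(0,\beta)$ with $u$ large, and begin each inner loop with $\rho=1\ge\rho^\circ$.

The linearized equation fixes $d_2$. It takes $x_2$ to $x_2^2/(1+2x_2)$ and gives $h(x+d)=d_2^2\le x_2^2\le\beta h(x)$. Every step therefore passes the filter tests.

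When $x_1=0$, take $B=\operatorname{diag}(-\frac32,0)$. Then $d_1=1$ is a strict local minimizer with $\Delta q=-\frac14$, and the step is accepted. When $x_1=1$, take $B=0$. Then $d_1=-1$ has $\Delta f=\Delta q=1$ and is accepted. The accumulation points are $(0,0)$ and $(1,0)$. Both satisfy MFCQ and neither is a KT point.

This second failure can be prevented without altering the subproblem or the filter. Fix any $\Gamma>0$, and accept a step only if it also satisfies

$$\|d\|^2\le\Gamma\big(h(x)+\max\{\Delta q,0\}\big). \tag{4.1}$$

**Theorem 2** *Let the assumptions of [12] hold. Modify the algorithm of [12] by taking $d$ to be any stationary point of $QP_0(x^{(k)},\rho)$, adding the acceptance test (4.1), and stopping if $x^{(k)}$ is a KT point. Then either restoration fails, or a KT point is found, or some feasible accumulation point is a KT point or violates MFCQ.*

**Proof** We use three facts from [12], none of which depends on how $d$ is selected.

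(F1) If infinitely many pairs with $h>0$ are entered in the filter, then $h^{(k)}\to0$ on them. If all iterations from some index onwards are of f–type, then $h^{(k)}\to0$ (Lemma 1 and its corollary).

(F2) There is a $C$ such that every feasible $d$ in $QP_0(x^{(k)},\rho)$ has $\Delta f\ge\Delta q-C\rho^2$ and $h(x^{(k)}+d)\le C\rho^2$ (Lemma 3).

(F3) Let $x^\circ$ be a feasible point that satisfies MFCQ and is not a KT point. There are $a,\mu,\kappa>0$ such that, for iterates $x$ near $x^\circ$ and $\mu h(x)\le r\le\kappa$, the problem $QP_0(x,r)$ has a feasible point $d'$ with $-g^Td'\ge ar$ (Lemma 5, with $B=0$).

Let $d$ be stationary and $d'$ feasible in $QP_0(x^{(k)},\rho)$, with $\|d\|,\|d'\|\le r$. Stationarity gives $q(d')\ge q(d)+\frac12(d'-d)^TB(d'-d)$. After enlarging $C$, it follows that

$$\Delta q\ge-g^Td'-Cr^2. \tag{4.2}$$

Let $\tau^{(k)}$ be the least value of $h$ in the filter. By (F2), a step with $\Delta q\ge a\rho/2$ passes every test, including (4.1), provided that

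$$\rho\le\kappa_a:=\frac a2\min\Big\{\frac{1-\sigma}{C},\frac{\sigma}{\gamma C},\Gamma\Big\}\qquad\text{and}\qquad C\rho^2\le\beta\tau^{(k)}. \tag{4.3}$$

If $h^{(k)}=0$, then $QP_0$ is compatible. An accepted step with $\Delta q\le0$ would then be zero by (4.1), making $x^{(k)}$ a KT point. Hence all filter entries have $h>0$, and $\tau^{(k)}>0$.

The inner loop is finite. If $h^{(k)}>0$, then $QP_0$ is incompatible for small $\rho$. If $h^{(k)}=0$ and $x^{(k)}$ is not a KT point, Farkas' lemma gives an $a>0$ and, for all small $\rho$, a feasible $d'$ with $-g^Td'\ge a\rho$. Then (4.2) and (4.3) show that the step is accepted for small $\rho$.

Suppose now that the algorithm performs infinitely many iterations. We select a subsequence in one of two ways.

- If infinitely many iterations are of h–type, (F1) gives a subsequence of them with $h^{(k)}<\tau^{(k)}$ and $h^{(k)}\to0$.
- Otherwise we take the tail of the main sequence. There $\tau^{(k)}$ is constant and $h^{(k)}\to0$. Also $\Delta q^{(k)}\to0$, because $\sum\Delta f^{(k)}$ converges.

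In either case we may assume that $x^{(k)}\to x^\circ\in\Omega$. Suppose that $x^\circ$ satisfies MFCQ and is not a KT point. Take $a,\mu,\kappa$ from (F3), reducing $\kappa$ so that $\kappa\le\min\{\kappa_a,a/(2C),\rho^\circ\}$. Put

$$r_k=\min\big\{\kappa,(\beta\tau^{(k)}/C)^{1/2}\big\}.$$

In both cases $h^{(k)}/r_k\to0$, so $\mu h^{(k)}\le r_k/2$ for large $k$. By (F3), $QP_0$ is then compatible for all $\rho\ge r_k/2$. By (4.2) and (4.3), every $\rho\in[r_k/2,r_k]$ yields an accepted step. The inner loop therefore ends with an accepted step $d^{(k)}$ and a radius $\rho^{(k)}\ge r_k/2$.

In both cases $\max\{\Delta q^{(k)},0\}\to0$, so (4.1) gives $d^{(k)}\to0$. For large $k$ we may thus apply (F3) and (4.2) with $r=\min\{\rho^{(k)},\kappa\}$, obtaining $\Delta q^{(k)}\ge ar/2\ge ar_k/4$. In the first case this contradicts $\Delta q^{(k)}\le0$. In the second it contradicts $\Delta q^{(k)}\to0$, since $r_k$ is constant. *q.e.d.*

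## 5 Discussion

Global QP solutions were avoided in [8] and [10] by computing a separate Cauchy-type step, under a regularity assumption on the constraints. Theorems 1 and 2 need no such step. The switching test in Step 3 adapts the one in [10], and we know of no earlier use of (2.8) or (4.1) to admit arbitrary stationary points. The recent analysis of a funnel method by Kiessling, Leyffer and Vanaret [14] retains both MFCQ and global QP solutions.

General filter frameworks are analysed by Ribeiro, Karas and Gonzaga [15] and by Karas, Oening and Ribeiro [13], under conditions on the efficiency of the step. The latter obtain stationarity of all accumulation points for an inexact restoration method. Theorem 1 concerns only the iterates entered in the filter, since the points returned by restoration are arbitrary.

Shen, Xue and Pu [17] combine a filter with the subproblem of [7] and analyse it without assuming a constraint qualification. Xue and Liu [19] work with the constant positive generators condition, and Shen, Zhang and Liu [18] reach KT points under cone continuity. To our knowledge, no earlier filter method has been shown to reach PCAKKT points, or KT points under an error bound alone.

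The strongest comparable results that we know concern augmented Lagrangian methods. In [6] the safeguarded method attains PCAKKT under a Łojasiewicz-type inequality, and a primal-dual variant does so without it. Andreani, Haeser, Prado and Secchin [3] prove that the safeguarded method has bounded multipliers under the error bound, and Lemma 2(ii) is the counterpart of their result. The limit points of the safeguarded method are characterized in [2].

That method includes the quadratic penalty method, as the case of zero multiplier estimates. In our Euclidean variant, Lemma 5 gives $\lambda^{(j)}=\theta_jv(y^{(j)})$ with $\theta_j\ge0$. If $\theta_j$ has a bounded subsequence, then $g(x^*)=0$. Otherwise $x^*$ is a limit of approximate stationary points of $f+\frac12\theta_j\|v\|_2^2$ with $\theta_j\to\infty$. Any qualification that makes such limits KT points therefore applies to this variant as well.

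The next example shows that Theorem 1 yields KT points in a situation covered by none of these conditions.

**Example 3.** Let $\phi(r)=\int_0^{|r|}e^{-1/s}\sin^2(1/s)\,ds$, and consider the $C^\infty$ constraints

$$c_1=e^{x_2}\phi(x_1)\le0,\qquad c_2=x_1-x_2^2\le0,\qquad c_3=-x_1-x_2^2\le0.$$

The feasible set is the line $x_1=0$. The origin is a KT point exactly when $g_2(0)=0$.

*If the origin is AC–stationary for some objective, it is a KT point.* The first component of $A\lambda$ is $\lambda_1e^{y_2}\phi'(y_1)+\lambda_2-\lambda_3$. By (3.4), each nonzero term has the sign of $y_1$, so (3.2) bounds $\lambda_2$ and $\lambda_3$. The second component is $\lambda_1c_1-2y_2(\lambda_2+\lambda_3)$, which tends to zero by (3.3). Hence $g_2(0)=0$.

Now take $f=-x_2$, for which the origin is not a KT point.

- The origin satisfies PCAKKT, with $y=(r^2,-r)$, $\lambda=(r^{-2},\frac1{4r},\frac1{4r})$ and $r\downarrow0$. So cone continuity and quasinormality both fail.
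- Let $r_j=1/(j\pi)$. The points $y^{(j)}=(r_j,\sqrt{r_j})$ converge to the origin and are stationary for $f+\frac12\theta_j\|v\|_2^2$, where $\theta_j=c_1(y^{(j)})^{-2}\to\infty$.
- At these points $\operatorname{dist}(y^{(j)},\Omega)=r_j$ and $h(y^{(j)})\le e^{1-1/r_j}$. So no error bound holds, even of Hölder type.

Several practical questions remain. Near a point satisfying MFCQ, the linearized constraints have a solution of norm $O(h)$, while $\varepsilon/\eta\to\infty$ as $\eta\to0$. For $\rho\ge\rho^\circ$ and small $\eta$, the natural choice of $p$ therefore has $\ell(p)=0$. Problem (2.5) is then the usual SQP subproblem with its constraints relaxed by $O(\eta^2L^{3/2})$. However, we have not proved a local rate of convergence or tested the method numerically. The bounds in (3.5) tend to zero only logarithmically, and the tilt in (2.7) adds to the coupling between $f$ and $h$ that is discussed in [12].
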